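# Largest Entries of Sample Correlation and Covariance Matrices from Nonnegatively Equi-correlated Normal Populations at Arbitrary Growth Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take $n$ observations from a $p$-variate normal population whose coordinates have a common correlation $\rho\ge0$. Fan and Jiang found the limiting laws of the largest off-diagonal entries of the sample correlation and covariance matrices when $\log p=o(n^{1/3})$, with $\rho$ bounded away from $1$ and from $1/2$, respectively. We obtain both laws whenever $n$ and $p$ tend to infinity, with no relation between them, and for every sequence $\rho=\rho_n\in[0,1)$. As in their work, the covariance result assumes zero means and unit variances. After an explicit normalization, each statistic is approximated in distribution by a Gumbel variable plus an independent normal variable. The change from Gumbel to normal occurs at $\rho\asymp\min(n,\log p)^{-1/2}$ for correlations, and at $\rho\asymp\min\{(\log p)^{-1/2},\sqrt n/\log p\}$ for covariances. As an application, we compute the limiting power of the one-sided maximum correlation test against equi-correlated normal alternatives.

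**Keywords:** maximum sample correlation, equi-correlation, phase transition, Gumbel distribution, Poisson approximation, large deviations.

**MSC:** Primary 62H10, 62E20; Secondary 60F05, 60F10.

## 1 Introduction

The largest sample correlation is a standard statistic for detecting dependence among many variables. To calibrate it, one needs its distribution when the number of variables is far larger than the sample size.

Let $\mathbf X=(x_{ki})_{n\times p}$ have independent $N_p(\mu,\mathbf\Sigma)$ rows, and let $\hat\rho_{ij}$ be the Pearson correlation coefficient of its $i$th and $j$th columns. We assume that the population correlation matrix is
$$\mathbf R=(1-\rho)\mathbf I_p+\rho\mathbf 1\mathbf 1',\qquad 0\le\rho<1. \tag{1.1}$$

For independent coordinates, Jiang [10] proved a Gumbel limit for $\max_{i<j}|\hat\rho_{ij}|$ when $p$ and $n$ are comparable. The moment and growth conditions were relaxed by Zhou [18], Liu et al. [13], Cai and Jiang [4], and Shao and Zhou [17]. For independent spherical columns, Cai and Jiang [5] treated the three regimes in which $(\log p)/n$ tends to zero, to a positive constant, or to infinity.

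The case $\rho>0$ was studied by Fan and Jiang [6]. Assuming $\log p=o(n^{1/3})$, they showed that the limit is Gumbel, a convolution of Gumbel and normal, or normal, according as $\rho\sqrt{\log p}$ tends to zero, a positive constant, or infinity. They need $\sup\rho_n<1$ for correlations and $\sup\rho_n<1/2$ for covariances. Heiny and Kleemann [8] revisited the covariance result, keeping the restriction at $1/2$. Heiny, Jiang, Pham and Qi [7] removed that restriction by comparison with a Gaussian field. Their Propositions 4.1 and 4.2 cover sub-Gaussian one-factor populations with $\log p=o(n^{1/5})$ and $\limsup\rho_n<1$. Jiang and Pham [11] considered Toeplitz populations in the same range of $p$.

What happens for larger $p$? For fixed $\rho>0$, the centering used in [6, 7] is already wrong when $\log p$ has order $\sqrt n$; see Section 2.2. To our knowledge, no limit law has been published for fixed $\rho>0$ when $n\to\infty$ and $\log p$ is comparable to $n$ or larger. For normal populations, we prove versions of both theorems of [6] that assume only $n\to\infty$, $p\to\infty$ and $0\le\rho_n<1$. In particular, $\rho_n$ may tend to $1$ at any speed. The normalizing constants change, and so does the location of the phase transition once $\log p$ exceeds the order of $n$.

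Given the common factor, the correlation problem concerns the smallest angle among non-uniform random points on a sphere. Lao and Mayer [12] studied this angle for a sphere of fixed dimension. Pham [16] studied the related packing test in high dimension, under Fisher–von Mises–Langevin and Watson alternatives.

The following notation is used throughout.

- Limits are taken as $n\to\infty$, with $p=p_n\to\infty$ and $\rho=\rho_n$. We put $\ell=\log p$ and $\kappa=\rho/(1-\rho)$.
- $G$ and $Z$ are independent, with $P(G\le x)=\exp(-e^{-x})$ and $Z\sim N(0,1)$. The density and upper tail of $Z$ are $\varphi$ and $\bar\Phi$, and $\operatorname{erf}(x)=P(|Z|\le\sqrt2x)$ for $x\ge0$.
- $C$ and $c$ are positive constants that do not depend on $n,p,\rho$. We write $a\asymp b$ if $cb\le a\le Cb$.

Section 2 contains the results, some comments and an application. Section 3 contains the proofs.

## 2 Main results and discussions

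As in [6], the two statistics are the signed maxima
$$J_n=\max_{1\le i<j\le p}\frac1n\sum_{k=1}^nx_{ki}x_{kj},\qquad L_n=\max_{1\le i<j\le p}\hat\rho_{ij}.$$

### 2.1 Main results

We begin with $J_n$. Let $s_n$ be the unique solution in $(0,1)$ of
$$\frac{\kappa s^2}{(1-s)^2}+\frac{s^2}{1-s^2}+\frac12\log(1-s^2)=\frac{2\log p}{n}.$$
The left side increases from $0$ to $\infty$. Define
$$t_n=\frac{\kappa}{(1-s_n)^2}+\frac{s_n}{1-s_n^2},\qquad v_n^2=ns_n^2\Big[\frac{2\kappa}{(1-s_n)^3}+\frac{1+s_n^2}{(1-s_n^2)^2}\Big],$$
$$w_n=\operatorname{erf}\Big(\frac{n\log(1+\ell/n)}{4\sqrt\ell}\Big),\qquad \sigma_{1n}=\sqrt{2n}\,\frac{\kappa s_n}{1-s_n},$$
$$T_{1n}=ns_n\Big(\frac{J_n}{1-\rho}-t_n\Big)+\log\frac{\sqrt{8\pi}\,v_n}{w_n}.$$

**THEOREM 2.1** *Let the rows of $\mathbf X$ be i.i.d. $N_p(0,\mathbf R)$, with $\mathbf R$ as in (1.1). For any $p_n\to\infty$ and any $\rho_n\in[0,1)$, as $n\to\infty$,*
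$$\sup_{x\in\mathbb R}\big|P(T_{1n}\le x)-P(G+\sigma_{1n}Z\le x)\big|\to0.$$

The phase transition can be read off from $\sigma_{1n}$.

**COROLLARY 2.1** *In the setting of Theorem 2.1, put $\Theta_n=\rho_n(\sqrt\ell+\ell/\sqrt n)$.*

*(i) If $\Theta_n\to0$, then $T_{1n}\xrightarrow{d}G$.*

*(ii) If $\Theta_n\asymp1$, then $\sigma_{1n}\asymp1$, and $T_{1n}\xrightarrow{d}G+\sigma Z$ along any subsequence on which $\sigma_{1n}\to\sigma$.*

*(iii) If $\Theta_n\to\infty$, then $T_{1n}/\sigma_{1n}\xrightarrow{d}Z$.*

*In particular, for fixed $\rho\in(0,1)$ and any $p_n\to\infty$,*
$$\frac{\sqrt n\,(1-s_n)}{\sqrt2\,\rho}\big(J_n-(1-\rho)t_n\big)\xrightarrow{d}Z.$$

We turn to $L_n$. For $x\ge0$ and $a\ge0$, set
$$y(x)=\frac{x-1+\sqrt{x^2+6x+1}}2,\qquad \Psi(x)=y(x)+\log\frac{(1+y(x)/2)^2}{1+y(x)},$$
$$H_a(r)=a-\frac12\Psi\big(a(1+r)\big)-\frac12\log(1-r^2).$$
By Lemma 3.10, $H_\kappa$ increases from $0$ to $\infty$ on $[\rho,1)$. Let $r_n\in(\rho,1)$ solve
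$$H_\kappa(r_n)=\frac{2\log p}{n-2},$$
and define
$$y_n=y\big(\kappa(1+r_n)\big),\qquad b_n=r_n-\frac{(1-r_n)y_n}2,\qquad \sigma_{2n}=\sqrt{2n}\,\frac{\kappa b_n}{1+y_n},$$
$$T_{2n}=(n-2)b_n\big(\operatorname{artanh}L_n-\operatorname{artanh}r_n\big)+\log\big(\sqrt{8\pi n}\,b_n\big).$$

**THEOREM 2.2** *Let the rows of $\mathbf X$ be i.i.d. $N_p(\mu,\mathbf\Sigma)$, where $\mu$ is arbitrary and $\mathbf\Sigma$ has correlation matrix (1.1). For any $p_n\to\infty$ and any $\rho_n\in[0,1)$, as $n\to\infty$,*
$$\sup_{x\in\mathbb R}\big|P(T_{2n}\le x)-P(G+\sigma_{2n}Z\le x)\big|\to0.$$

When $\rho=0$, both $r_n$ and $b_n$ equal
$$r_{0n}=\big(1-p^{-4/(n-2)}\big)^{1/2},$$
and Theorem 2.2 is the one-sided form of the limit laws in [5]. Note that $nr_{0n}^2\asymp\min(n,\log p)$.

**COROLLARY 2.2** *In the setting of Theorem 2.2, suppose $\sqrt n\,r_{0n}\rho_n\to\lambda\in[0,\infty]$.*

*(i) If $\lambda=0$, then $T_{2n}\xrightarrow{d}G$.*

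*(ii) If $0<\lambda<\infty$, then $T_{2n}\xrightarrow{d}G+\sqrt2\lambda Z$.*

*(iii) If $\lambda=\infty$, then $T_{2n}/\sigma_{2n}\xrightarrow{d}Z$.*

*In particular, for fixed $\rho\in(0,1)$ and any $p_n\to\infty$,*
$$\frac{\sqrt n\,(1+y_n)}{\sqrt2\,\kappa(1-r_n^2)}\,(L_n-r_n)\xrightarrow{d}Z.$$

### 2.2 Discussions

1. *The range of the earlier centering.* Fix $\rho\in(0,1)$, let $\ell=o(n)$, and put $B=1+2\rho-\rho^2$. Differentiation in $r$ gives $H_\kappa''(\rho)=(1-\rho)^{-2}B^{-1}$ and
$$H_\kappa'''(\rho)=\frac{2\rho(3+\rho^2)}{(1-\rho^2)^3}-\frac{4\rho^3}{B^2(1+\rho)^3}-\frac{2\rho^3(1-\rho)^2}{B^3(1+\rho)^2}\ge\frac{6\rho-6\rho^3}{(1+\rho)^3}>0.$$
Taylor expansion of the defining equations then yields
$$(1-\rho)t_n=\rho+2\sqrt{\frac{(1-\rho^2)\ell}{n}}+\Big(\frac{4\rho(1-\rho)}{1+\rho}+o(1)\Big)\frac\ell n,$$
$$r_n=\rho+2(1-\rho)\sqrt{\frac{B\ell}{n}}-\Big(\frac{2H_\kappa'''(\rho)}{3H_\kappa''(\rho)^2}+o(1)\Big)\frac\ell n.$$
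The first two terms give the centerings in Corollaries 2.1 and 2.2 of [6], and the fluctuations have order $n^{-1/2}$. So, for fixed $\rho\in(0,1)$ and within the range $\log p=o(n)$, the conclusions of those corollaries hold if and only if $\log p=o(\sqrt n)$. Cai and Jiang [5] found the same boundary for correlations at $\rho=0$.

2. *The two thresholds.* When $\log p=O(n)$, both statistics change type at $\rho\asymp(\log p)^{-1/2}$. For larger $p$ they separate. The threshold for $L_n$ stays at $n^{-1/2}$, while that for $J_n$ continues to fall, as $\sqrt n/\log p$.

3. *The factor $w_n$.* We have $w_n\to1$ when $\ell=o(n^2\log^2n)$. If $\ell\sim\vartheta n^2\log^2n$ with $\vartheta>0$, then $w_n\to\operatorname{erf}(1/(4\sqrt\vartheta))$, and beyond this scale $w_n\to0$. From this scale on, the factor cannot be dropped if $\sigma_{1n}$ is bounded, for example if $\rho=0$. The reason is that part of the expected number of exceedances comes from columns so long that they are unlikely to occur in the sample. The same mechanism is known for the diameter of a normal sample in fixed dimension; see Matthews and Rukhin [14] and Jammalamadaka and Janson [9, Section 3].

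4. *Scope.* Normality is used throughout, so our theorems do not contain the non-normal results of [7]. We do not treat negative $\rho$, fixed $n$, or maxima of absolute values, and we give no rates of convergence.

5. *Method.* As in [6], we condition on the common factor and use the Chen–Stein method. Truncating individual points before the Poisson approximation is a device used in [9] and [7]. For $J_n$ we use exponential tilting in the manner of Bahadur and Ranga Rao [2], and we truncate the marginal likelihood ratios. For $L_n$ we use an exact density, as Cai and Jiang [5] did at $\rho=0$. Their pairwise independence is lost when $\rho>0$. We exclude clusters of exceedances by comparing two Lipschitz constants, which works uniformly in $p$ and $\rho$.

### 2.3 An application to a high-dimensional test

In the setting of Theorem 2.2, consider testing $\rho=0$ against $\rho=\rho_n>0$. Let
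$$T_n^0=(n-2)r_{0n}\big(\operatorname{artanh}L_n-\operatorname{artanh}r_{0n}\big)+\log\big(\sqrt{8\pi n}\,r_{0n}\big),$$
and reject when $T_n^0>-\log\log\frac1{1-\alpha}$, where $\alpha\in(0,1)$.

**COROLLARY 2.3** *For any $p_n\to\infty$, this test has asymptotic size $\alpha$. If $nr_{0n}\rho_n\to\eta\in[0,\infty]$, its power tends to $1-(1-\alpha)^{e^\eta}$.*

Against these alternatives, the detection boundary of the test is therefore $\rho\asymp\{n\min(n,\log p)\}^{-1/2}$. It lies well inside the Gumbel phase, because $\rho$ moves the center of $L_n$ before it changes the shape of the limit.

## 3 Proofs

We first reduce both problems to independent normal vectors with a common mean. Sections 3.3 and 3.4 solve the reduced problems, and Section 3.5 removes the conditioning. Throughout, $m=n-1$, $n'=n-2$, and $n$ is sufficiently large.

### 3.1 A representation of the sample matrices

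Write $\cos(x,x')=\langle x,x'\rangle/(\|x\|\|x'\|)$.

**LEMMA 3.1** *Let $\xi,\xi_1,\dots,\xi_p$ be independent $N_k(0,\mathbf I)$ vectors and $V_i=\sqrt\kappa\,\xi+\xi_i$. In Theorem 2.1, $nJ_n/(1-\rho)\overset d=\max_{i<j}\langle V_i,V_j\rangle$ with $k=n$. In Theorem 2.2, $L_n\overset d=\max_{i<j}\cos(V_i,V_j)$ with $k=m$.*

**Proof.** The matrix with columns $\sqrt{1-\rho}\,V_i$ has independent $N_p(0,\mathbf R)$ rows. This proves the first assertion. Sample correlations are invariant under changes of location and scale. By [6, Lemma 3.2], the correlations of $n$ normal observations have the joint law of the cosines between the columns of $n-1$ mean-zero observations. This proves the second. ∎

Given $\xi$, the $V_i$ are i.i.d. $N_k(\theta\mathbf e,\mathbf I)$, where $\mathbf e$ is a unit vector and
$$\theta^2=k\kappa e^\tau,\qquad \tau=\log\frac{\|\xi\|^2}{k},\qquad Z_n:=\sqrt{k/2}\,\tau\xrightarrow{d}Z. \tag{3.1}$$
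By rotation invariance, $\mathbf e$ may be taken to be any fixed unit vector.

The next formula is a noncentral Wishart computation (compare Muirhead [15]). With $(x)_k$ the rising factorial, let
$$F(z)=\sum_{k\ge0}\frac{(m)_k}{(m/2)_k}\frac{z^k}{k!}.$$

**LEMMA 3.2** *If $V_1,V_2$ are i.i.d. $N_m(\theta\mathbf e,\mathbf I)$, then $\cos(V_1,V_2)$ has density*
$$c_m(1-r^2)^{(m-3)/2}\,e^{-\theta^2}\,EF\Big(\frac{\theta^2(1+rS)}2\Big),\qquad |r|<1,$$
*where $c_m\sim\sqrt{m/(2\pi)}$, $S\ge0$ and $S^2\sim\mathrm{Beta}(m/2,1/2)$.*

**Proof.** For $\theta=0$ the density is $c_m(1-r^2)^{(m-3)/2}$. In general, we may average the likelihood ratio $\exp(-\theta^2+\theta\langle\mathbf e,V_1+V_2\rangle)$ over a uniformly distributed $\mathbf e$. This gives
$$e^{-\theta^2}\sum_{k\ge0}\frac{(\theta^2\|V_1+V_2\|^2/4)^k}{k!\,(m/2)_k}.$$
Write $\|V_1+V_2\|^2=R^2(1+rS)$, with $R^2=\|V_1\|^2+\|V_2\|^2$, $S=2\|V_1\|\|V_2\|/R^2$ and $r=\cos(V_1,V_2)$. Under $\theta=0$, the variables $R,S,r$ are independent, $S$ has the stated law, and $ER^{2k}=2^k(m)_k$. Now take the expectation over $R$ and $S$. ∎

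### 3.2 Some technical tools

**LEMMA 3.3** *Let $V_1,\dots,V_p$ be i.i.d., and let $N$ count the pairs $i<j$ with $(V_i,V_j)$ in a symmetric measurable set $A$. Put $\lambda=EN>0$ and $g^*=\sup_xP((x,V_2)\in A)$. Then*
$$|P(N=0)-e^{-\lambda}|\le4pg^*,\qquad P(N=0)\le\frac{1+2pg^*}{\lambda}.$$

**Proof.** The indicator of a pair is independent of the family of indicators of pairs disjoint from it. By Theorem 1 of Arratia et al. [1], the first difference is therefore at most $(1\wedge\lambda^{-1})(\varepsilon_1+\varepsilon_2)$, where
$$\varepsilon_1=\binom p2(2p-3)P\big((V_1,V_2)\in A\big)^2,\qquad \varepsilon_2=\binom p2(2p-4)P\big((V_1,V_2)\in A,\ (V_1,V_3)\in A\big).$$
Each is at most $2pg^*\lambda$. Also $\operatorname{Var}N\le\lambda+\varepsilon_2$, so Chebyshev's inequality gives the second bound. ∎

We need two known facts about Gaussian measures.

**LEMMA 3.4** *(a) Let $A\subset\mathbb R^m$ be a Borel set such that $A$ and $A^c$ have positive measure. Then $x\mapsto\bar\Phi^{-1}\big(P(N_m(x,\mathbf I)\in A)\big)$ is $1$-Lipschitz.*

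*(b) If a probability density $f$ on an interval satisfies $-(\log f)''\ge\Lambda^2>0$, then it is the density of $\mathcal T(Z)$ for a decreasing, $\Lambda^{-1}$-Lipschitz function $\mathcal T$.*

Part (a) is the Neyman–Pearson lemma for two normal means. Part (b) is Caffarelli's contraction theorem [3] in dimension one, composed with $z\mapsto-z$.

**LEMMA 3.5** *Fix $b\in(0,1)$. For each $p$, let $f:\mathbb R\to\mathbb R$ be nonincreasing and $b$-Lipschitz, and put $g=\bar\Phi\circ f$. If $Eg(Z)=O(p^{-2})$, then*
$$E\big[g(Z);\,g(Z)>1/(p\ell)\big]=o(p^{-2}).$$

**Proof.** We may assume that $\{g>1/(p\ell)\}$ is nonempty. By monotonicity and Markov's inequality, it is a half-line $(z_0,\infty)$ with $\bar\Phi(z_0)=O(\ell/p)$. Hence $z_0\ge(1-o(1))\sqrt{2\ell}$. On this half-line, $f\le f_0:=\bar\Phi^{-1}(1/(p\ell))\sim\sqrt{2\ell}$.

Since $\varphi(x)/\bar\Phi(x)\le\max(x,0)+1$, for $z>z_0$ we have
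$$g(z-1)\ge\bar\Phi(f(z)+b)\ge g(z)e^{-b(f_0+2)},\qquad \varphi(z-1)\ge\varphi(z)e^{z_0-1/2}.$$
Therefore
$$Eg(Z)\ge\int_{z_0}^\infty g(z-1)\varphi(z-1)\,dz\ge e^{z_0-1/2-b(f_0+2)}\int_{z_0}^\infty g(z)\varphi(z)\,dz.$$
The exponent tends to infinity because $b<1$. ∎

The function $y=y(x)$ satisfies $x=y(y+1)/(y+2)$. It follows that $\Psi(0)=0$ and, for $x>0$,
$$x\le y\le2x,\qquad 1\le y'\le2,\qquad \Psi'(x)=\frac yx=\frac{y+2}{y+1}\in[1,2]. \tag{3.2}$$

**LEMMA 3.6** *On $[0,\infty)$ we have $1\le F'/F\le2$. Moreover, for all $x\ge0$,*
$$0\le\log F\Big(\frac{mx}2\Big)-\frac m2\Psi(x)\le\frac x{1+x}.$$

**Proof.** The function $u=F'/F$ is the mean of $(m+k)/(m/2+k)$ under weights proportional to the terms of the series $F(z)$. These weights have monotone likelihood ratio in $z$. So $u$ is nonincreasing, with values in $[1,2]$.

Put $z=mx/2$. Kummer's equation $zF''+(m/2-z)F'-mF=0$ becomes
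$$xu^2+(1-x)u-2=-x\,\frac{du}{dz}.$$
The function $u_0=\Psi'(x)$ makes the left side vanish. Subtracting,
$$(u-u_0)\big[x(u+u_0)+1-x\big]=-x\,\frac{du}{dz}.$$
The bracket is at least $1+x$, so $0\le u-u_0\le-\frac x{1+x}\frac{du}{dz}$. Integrate in $z$, using that $x/(1+x)$ increases and that $u$ decreases by at most $1$ in total. ∎

### 3.3 A proposition on sample covariances given the common factor

Let $\theta=\theta_n\ge0$ be deterministic, and let $V_i$ be i.i.d. $N_n(\theta\mathbf e,\mathbf I)$ with $\mathbf e=n^{-1/2}\mathbf 1$. Put $V_\pm=(V_1\pm V_2)/\sqrt2$. These vectors are independent, and $\langle V_1,V_2\rangle=(\|V_+\|^2-\|V_-\|^2)/2$. Hence
$$K(s):=\log Ee^{s\langle V_1,V_2\rangle}=\frac{\theta^2s}{1-s}-\frac n2\log(1-s^2).$$
Choose $s\in(0,1)$ with $sK'(s)-K(s)=2\ell$, and set $t=K'(s)$ and $v^2=s^2K''(s)$. When $\theta^2=n\kappa$, the numbers $s,t,v$ are $s_n,nt_n,v_n$. Write
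$$\beta=\frac s{1-s},\qquad\gamma=\frac{s^2}{1-s^2}=\frac{\beta^2}{1+2\beta},\qquad D=\frac n2\log(1+\gamma).$$
Then
$$2\ell=\theta^2\beta^2+n\gamma-D,\qquad \frac{ns^2}2\le D\le\frac{n\gamma}2,\qquad v^2=2\theta^2\beta^2(1+\beta)+n\gamma(1+2\gamma). \tag{3.3}$$
Consequently,
$$2\ell\le\theta^2\beta^2+n\gamma\le4\ell,\qquad\beta\le C\big(\sqrt{\ell/n}+\ell/n\big),\qquad2\ell\le v^2\le C\ell^2. \tag{3.4}$$
Also $c\ell^{-1/2}\le w_n\le1$, so $\log(\sqrt{8\pi}\,v/w_n)=O(\log\ell)$.

**PROPOSITION 3.1** *Let $M=\max_{i<j}\langle V_i,V_j\rangle$ and $T=s(M-t)+\log(\sqrt{8\pi}\,v/w_n)$.*

*(a) For every sequence $\theta_n$, we have $P(|T|\le C\log\ell)\to1$.*

*(b) If $\theta^2\beta=O(\sqrt n\log^2\ell)$, then $T\xrightarrow{d}G$.*

The proof uses three lemmas. Define
$$U=s\big(\langle V_1,V_2\rangle-t\big),\qquad h(x)=s\theta\langle\mathbf e,x\rangle+\frac{s^2\|x\|^2}2-K(s),$$
so that $e^{h(x)}=Ee^{s\langle x,V_2\rangle-K(s)}$ and $Ee^{h(V_1)}=1$. Define also
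$$\Pi(u,z)=P\big(h(V_1)\vee h(V_2)\le\ell+z\,\big|\,U>u\big),\qquad \Delta^2=\frac{2\theta^2\beta^2}{1+s}+s^2n\gamma.$$
By (3.4), $\Delta^2\le8\ell$.

**LEMMA 3.7** *If $u=O(\log\ell)$, then $P(U>u)\sim p^{-2}e^{-u}/(\sqrt{2\pi}\,v)$.*

**LEMMA 3.8** *Let $u,z=O(\log\ell)$.*

*(a) If $2z-u\ge\log\ell$, then $\Pi(u,z)\ge c\ell^{-1/2}$.*

*(b) If $D/\log\ell\to\infty$, then $\Pi(u,z)\sim\operatorname{erf}\big(D/(\sqrt2\Delta)\big)$.*

**LEMMA 3.9** *If $\theta^2\beta=O(\sqrt n\log^2\ell)$, then*
$$D/\log\ell\to\infty,\qquad \operatorname{erf}\big(D/(\sqrt2\Delta)\big)\sim w_n,\qquad (1-s)\log\ell=o(\sqrt n).$$

**Proof of Proposition 3.1.** Let $N(u,z)$ count the pairs $i<j$ with
$$s(\langle V_i,V_j\rangle-t)>u\quad\text{and}\quad h(V_i)\vee h(V_j)\le\ell+z.$$
For $u=O(\log\ell)$, Lemma 3.7 gives
$$EN(u,z)=(1+o(1))\frac{e^{-u}\Pi(u,z)}{\sqrt{8\pi}\,v}. \tag{3.5}$$
If $h(x)\le\ell+z$, Markov's inequality gives
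$$P\big(s(\langle x,V_2\rangle-t)>u\big)\le e^{h(x)-2\ell-u}\le p^{-1}e^{z-u}.$$
So Lemma 3.3 applies to $N(u,z)$ with $pg^*\le e^{z-u}$.

(a) Since $Ee^U=p^{-2}$, a union bound gives $P(s(M-t)>\log\ell)\le1/\ell$. For the other direction, take $u=-6\log\ell$ and $z=-2\log\ell$. By (3.4), (3.5) and Lemma 3.8(a), $EN(u,z)\ge c\ell^{9/2}$, while $pg^*\le\ell^4$. Lemma 3.3 now gives
$$P\big(s(M-t)\le-6\log\ell\big)\le P(N(u,z)=0)\le C\ell^{-1/2}.$$

(b) Fix $x$, and take $u=x-\log(\sqrt{8\pi}\,v/w_n)$, $z_-=u-\log\ell$ and $z_+=\log\ell$. Then $z_-<z_+$ eventually. By (3.5) and Lemmas 3.8(b) and 3.9, both $EN(u,z_-)$ and $EN(u,z_+)$ tend to $e^{-x}$. For $z_-$ we have $pg^*\le1/\ell$, so $P(N(u,z_-)=0)\to\exp(-e^{-x})$. Finally,
$$0\le P(N(u,z_-)=0)-P(T\le x)\le E\big[N(u,z_+)-N(u,z_-)\big]+pP\big(h(V_1)>\ell+z_+\big).$$
The first term on the right tends to zero. The second is at most $1/\ell$, because $Ee^{h(V_1)}=1$. ∎

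**Proof of Lemma 3.7.** Define a probability measure $Q$ for $(V_1,V_2)$ by $dP=p^{-2}e^{-U}dQ$. Under $Q$, the vectors
$$Y=\sqrt{1-s}\,\Big(V_+-\frac{\sqrt2\,\theta\mathbf e}{1-s}\Big),\qquad Y'=\sqrt{1+s}\,V_-$$
are independent and standard normal. Moreover,
$$U=\sum_{k=1}^n\big[A_1Y_k+A_2(Y_k^2-1)-A_3(Y_k'^2-1)\big],$$
where $A_1=\sqrt{2/n}\,s\theta(1-s)^{-3/2}$, $A_2=\frac s{2(1-s)}$ and $A_3=\frac s{2(1+s)}\le A_2$. The summands are i.i.d. with variance $v^2/n=A_1^2+2A_2^2+2A_3^2$. Their common characteristic function $\chi$ satisfies
$$|\chi(x)|^{-4}\ge(1+4A_2^2x^2)\exp\Big(\frac{2A_1^2x^2}{1+4A_2^2x^2}\Big)\ge1+\frac{v^2x^2}n.$$
Thus a standardized sum of $k\ge4$ summands has characteristic function bounded by
$$(1+x^2/k)^{-k/4}\le(1+x^2/4)^{-1}.$$
By Fourier inversion, its density is at most $1$.

The standardized summands have bounded fourth moments, so $U/v$ is asymptotically standard normal under $Q$. By dominated convergence in the inversion formula, its density $f_n$ tends uniformly to $\varphi$. Since $v\to\infty$ and $u=o(v)$,
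$$P(U>u)=\frac{e^{-u}}{p^2v}\int_0^\infty e^{-x}f_n\Big(\frac{u+x}v\Big)dx\sim\frac{e^{-u}}{p^2\sqrt{2\pi}\,v}.$$
This proves the lemma. ∎

**Proof of Lemma 3.8.** Write $P_u=P(\cdot\mid U>u)$, with expectation $E_u$.

*Step 1: moments under $P_u$.* Split $\{1,\dots,n\}$ into two halves whose sizes differ by at most one. By the preceding proof, the contribution of either half to $U$ has $Q$-density at most $2/v$. By Lemma 3.7,
$$\frac{dP_u}{dQ}\le Cv\,e^{-(U-u)}1_{\{U>u\}}.$$
Integrating out one half shows that the $P_u$-law of the coordinates $(Y_k,Y'_k)$ in the other half has density at most $C$ with respect to their $Q$-law. Similarly, $U-u$ has $P_u$-density at most $Ce^{-x}$ on $(0,\infty)$. Treating the halves separately, and using $s\sqrt n\le\sqrt{2D}$, we find that
$$\mathcal E:=\frac s2\big(\|Y\|^2-\|Y'\|^2\big)-(U-u)\quad\text{satisfies}\quad(E_u\mathcal E^4)^{1/4}\le C(1+\sqrt D). \tag{3.6}$$

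Next put
$$W=\frac1{\sqrt{1+s}}\Big(\sqrt2\,\theta\beta\,\mathbf e+\frac{s^2Y}{\sqrt{1-s}}\Big),\qquad R=\frac{\|Y'\|\,\|W\|}{\sqrt n\,\Delta}.$$
Under $Q$, the coordinates of $W$ are i.i.d. normal with second moment $\Delta^2/n$. Chebyshev's inequality on each half shows that $R\to1$ in $P_u$-probability.

Any normal variable $X$ with $EX^2=1$ satisfies $Ee^{-xX^2}\le(1+2x)^{-1/2}$ for $x\ge0$. So a sum of $k>4$ independent such squares has inverse second moment at most
$$\int_0^\infty x(1+2x)^{-k/2}\,dx=\frac1{(k-2)(k-4)}.$$
Bounding $\|Y'\|$ and $\|W\|$ below by the norms of their first halves, we obtain $E_uR^{-4}\le C$.

*Step 2: a formula for $\Pi(u,z)$.* From the definition of $h$,
$$h(V_1)+h(V_2)=\sqrt2s\theta\langle\mathbf e,V_+\rangle+\frac{s^2}2\big(\|V_+\|^2+\|V_-\|^2\big)-2K(s)=2\ell+u-D-\mathcal E,$$
$$h(V_1)-h(V_2)=\big\langle V_-,\sqrt2s\theta\mathbf e+s^2V_+\big\rangle=\langle Y',W\rangle.$$
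Hence $h(V_1)\vee h(V_2)\le\ell+z$ if and only if
$$|\langle Y',W\rangle|\le\Gamma:=2z-u+D+\mathcal E.$$
The variables $U,\mathcal E,W,R$ are functions of $(Y,\|Y'\|)$. So under $P_u$, the direction of $Y'$ is uniform and independent of them. Let $\omega$ be a coordinate of a uniform point on the unit sphere of $\mathbb R^n$, and put $\psi_n(x)=P(\sqrt n|\omega|\le x)$. Then
$$\Pi(u,z)=E_u\,\psi_n\Big(\frac\Gamma{R\Delta}\Big).$$
The density of $\sqrt n\,\omega$ converges locally uniformly to $\varphi$. Therefore $\psi_n(x)\sim\operatorname{erf}(x/\sqrt2)$ uniformly in $x>0$.

*Step 3: conclusion.* In case (a), note that $1+\sqrt D=o(\log\ell+D)$. By (3.6), we have $\Gamma\ge1$ and $R\le2$ with $P_u$-probability tending to one. Since $\Delta^2\le8\ell$, part (a) follows.

In case (b), $\Gamma/(RD)$ tends to $1$ in $P_u$-probability, and it is bounded in $L^2(P_u)$ by Step 1 and the Cauchy–Schwarz inequality. For $\lambda,x>0$, the ratio $\operatorname{erf}(\lambda x)/\operatorname{erf}(x)$ lies between $1$ and $\lambda$, by concavity. Uniform integrability gives part (b). ∎

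**Proof of Lemma 3.9.** By passing to subsequences, it suffices to consider two cases.

Suppose $\ell\le n^{3/2}$. By the hypothesis and (3.4),
$$\theta^2\beta^2\le C\big(\sqrt\ell+\ell/\sqrt n\big)\log^2\ell=o(\ell).$$
So $n\gamma\ge\ell$ eventually, and $D\ge\frac n2\log(1+\ell/n)\ge c\ell^{2/3}$. Both error functions tend to $1$, and $\log\ell=o(\sqrt n)$.

Suppose $\ell>n^{3/2}$, so that $\ell/n\ge\ell^{1/3}$. Since $\gamma\le\beta$, the hypothesis and (3.4) give
$$\frac{c\,\ell}{n\log^2\ell}\le\beta\le\frac{C\ell}n.$$
Thus $(1-s)\log\ell\to0$ and $D\sim\frac n2\log(1+\ell/n)$. In particular, $D/\log\ell\to\infty$ and $D=o(\ell)$. Since $s\to1$, we also have $\Delta^2\sim\theta^2\beta^2+n\gamma=2\ell+D\sim2\ell$. The arguments of the two error functions therefore have ratio tending to $1$. ∎

### 3.4 A proposition on sample correlations given the common factor

Let $a=a_n\ge0$ be deterministic, and let $V_i$ be i.i.d. $N_m(\theta\mathbf e,\mathbf I)$ with $\theta^2=ma$. Put $\varrho=a/(1+a)$. We use Fisher's variable $\zeta=\operatorname{artanh}r$, and write
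$$H(\zeta)=H_a(\tanh\zeta),\qquad\zeta_0=\operatorname{artanh}\varrho,\qquad y=y(a(1+r)),\qquad y'=y'(a(1+r)).$$
All constants implicit in $O(\varrho)$ are absolute.

**LEMMA 3.10** *We have $H(\zeta_0)=H'(\zeta_0)=0$ and $H'(\zeta)=r-(1-r)y/2$. For $\delta=\zeta-\zeta_0\ge0$, we have $2a\le y\le4a$ and*
$$H''=e^{O(\varrho)}\operatorname{sech}^2\delta,\qquad H'=e^{O(\varrho)}\tanh\delta,\qquad H=e^{O(\varrho)}\log\cosh\delta.$$

**Proof.** The formula for $H'$ follows from (3.2). At $r=\varrho$ we have $y=2a$, and substitution gives $H=H'=0$. For $r\ge\varrho$, the bounds on $y$ follow from (3.2) and monotonicity. Further,
$$H''=(1-r^2)\Big[1+\frac y2-\frac{(1-r)a\,y'}2\Big].$$
Since $(1-r)a\le\varrho$, the bracket lies between $1+a-\varrho$ and $1+2a$. So $(1-\varrho)$ times the bracket lies in $[1-\varrho+\varrho^2,\,1+\varrho]$. Also
$$1-r^2=\frac{(1-\varrho^2)\operatorname{sech}^2\delta}{(1+\varrho\tanh\delta)^2}.$$
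This proves the estimate for $H''$. The other two follow by integration. ∎

Let $\zeta_*>\zeta_0$ solve $H(\zeta_*)=2\ell/n'$, and put $b=H'(\zeta_*)$. The identity $\tanh^2\delta=1-e^{-2\log\cosh\delta}$, the concavity of $1-e^{-x}$ and Lemma 3.10 give
$$b=e^{O(\varrho)}r_{0n},\qquad nb^2\asymp\min(n,\ell)\to\infty,\qquad\zeta_*-\zeta_0\ge cb. \tag{3.7}$$

**PROPOSITION 3.2** *Let $L=\max_{i<j}\cos(V_i,V_j)$ and $T=n'b(\operatorname{artanh}L-\zeta_*)+\log(\sqrt{8\pi n}\,b)$. For every sequence $a_n\ge0$ and every fixed $x$,*
$$P(T\le x)=\exp\big(-e^{-x+O(\varrho)}\big)+o(1).$$
*In particular, $T$ is tight, and $T\xrightarrow{d}G$ if $a_n\to0$.*

Fix $x$, and let
$$u=x-\log(\sqrt{8\pi n}\,b),\qquad r^*=\tanh\Big(\zeta_*+\frac u{n'b}\Big).$$
Define $g(x')=P(\cos(x',V_2)>r^*)$ and $q=Eg(V_1)$. The proposition rests on two lemmas.

**LEMMA 3.11** *We have $\binom p2q=e^{-x+O(\varrho)+o(1)}$.*

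**LEMMA 3.12** *We have $E[g(V_1);\,g(V_1)>1/(p\ell)]=o(p^{-2})$.*

**Proof of Proposition 3.2.** The event $T\le x$ says that no pair has $\cos(V_i,V_j)>r^*$. Discard the pairs for which $g(V_i)\vee g(V_j)>1/(p\ell)$. By Lemma 3.12, the expected number of discarded exceedances tends to zero. For the remaining exceedances, Lemma 3.3 applies with $pg^*\le1/\ell$. Hence $P(T\le x)=\exp(-\binom p2q)+o(1)$, and Lemma 3.11 completes the proof. ∎

**Proof of Lemma 3.11.** Let $r\ge\varrho$. By Lemma 3.6 and $(1-S^2)/2\le1-S\le1-S^2$, the ratio
$$\mathcal R=\frac{EF(\theta^2(1+rS)/2)}{F(\theta^2(1+r)/2)}$$
lies between $Ee^{-\theta^2r(1-S^2)}$ and $Ee^{-\theta^2r(1-S^2)/4}$.

The variable $1-S^2$ has mean $1/(m+1)$, and its density at $z$ is comparable to $\sqrt m\,z^{-1/2}(1-z)^{m/2-1}$. It follows that $Ee^{-\lambda(1-S^2)}\asymp(1+\lambda/m)^{-1/2}$ uniformly in $\lambda\ge0$. For the upper bound use $1-z\le e^{-z}$, and for the lower bound integrate over $z\le1/(m+\lambda)$. Since $\frac34(1+a)\le1+ar\le1+a$, we get
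$$1-a\le\mathcal R\le1,\qquad\mathcal R\asymp(1+ar)^{-1/2}\asymp(1-\varrho)^{1/2}.$$
Together these give $\mathcal R=e^{O(\varrho)}(1-\varrho^2)^{1/2}$.

By Lemmas 3.2 and 3.6, the density of $\operatorname{artanh}\cos(V_1,V_2)$ at $\zeta\ge\zeta_0$ is therefore
$$c_m\,e^{-mH(\zeta)+O(\varrho)}\Big(\frac{1-\varrho^2}{1-r^2}\Big)^{1/2}.$$
Because $H(\zeta_0)=0$,
$$-H(\zeta)+\frac12\log\frac{1-\varrho^2}{1-r^2}=\frac{\Psi(a(1+r))-\Psi(a(1+\varrho))}2\in[0,\varrho].$$
So the density equals $c_me^{-n'H(\zeta)+O(\varrho)}$.

By (3.7), $u^2=o(n'b^2)$ and $\zeta_*+u/(n'b)>\zeta_0$ eventually. Since $0\le H''\le C$ on $[\zeta_0,\infty)$, for all $z\ge u$ we have
$$0\le n'H\Big(\zeta_*+\frac z{n'b}\Big)-2\ell-z\le\frac{Cz^2}{n'b^2}.$$
Dominated convergence in the variable $z-u$ gives
$$q=\frac{c_m}{n'b}\,p^{-2}e^{-u+O(\varrho)+o(1)}.$$
Now use $c_m\sim\sqrt{n/(2\pi)}$ and the definition of $u$. ∎

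**Proof of Lemma 3.12.** Lemma 3.11 gives $q=O(p^{-2})$. If $\theta=0$, then $g\equiv q$ and there is nothing to prove. So assume $\theta>0$.

*Step 1: the function $g$.* The value $g(x')$ depends only on the angle $\alpha$ between $x'$ and $\mathbf e$, and we write it as $g(\alpha)$. Rotating the mean $\theta\mathbf e$ in place of $x'$, Lemma 3.4(a) shows that $\bar\Phi^{-1}(g(\alpha))$ is $\theta$-Lipschitz in $\alpha$.

Moreover, $g$ is nonincreasing. To see this, take unit vectors $x_1\ne x_2$ with $\langle x_1,\mathbf e\rangle\ge\langle x_2,\mathbf e\rangle$, and let $\mathcal C_i=\{z:\cos(x_i,z)>r^*\}$. The reflection exchanging $x_1$ and $x_2$ maps $\mathcal C_2\setminus\mathcal C_1$ onto $\mathcal C_1\setminus\mathcal C_2$. It moves each point of the former set by a positive multiple of $x_1-x_2$ and preserves its norm. Hence it does not decrease the density of $V_2$.

*Step 2: the law of the angle.* The angle $\alpha$ between $V_1$ and $\mathbf e$ has density
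$$f(\alpha)\propto\sin^{m-2}\alpha\;\mathcal M(\theta\cos\alpha),\qquad\mathcal M(z)=\int_0^\infty R^{m-1}e^{-R^2/2+zR}\,dR.$$
Under the probability density proportional to this integrand, integration by parts gives
$$ER-z=(m-1)E(1/R),\qquad ER^2=m+zER.$$
Hence $(\log\mathcal M)'=ER\ge z$ and $(\log\mathcal M)''=m-(m-1)\,ER\,E(1/R)\le1$.

Let $\alpha_1\in(0,\pi/2)$ satisfy $\sin^2\alpha_1=1-\varrho=m/(m+\theta^2)$. For $\alpha\le\alpha_1$ and $m\ge20$,
$$-(\log f)''\ge\frac{m-2}{\sin^2\alpha}+\theta^2(\cos^2\alpha-\sin^2\alpha)\ge\theta^2\Big(\frac{0.9}\varrho+2\varrho-1\Big)\ge\frac32\theta^2.$$
Also $P(\alpha\le\alpha_1)\ge1/4$. Indeed, $\alpha\le\alpha_1$ holds whenever $\langle V_1,\mathbf e\rangle\ge\theta$ and the component of $V_1$ orthogonal to $\mathbf e$ has squared length at most $m$. These two events are independent, and each has probability at least $1/2$.

*Step 3: conclusion.* For $\alpha>\alpha_1$, monotonicity gives $g(\alpha)\le4q<1/(p\ell)$, so these angles contribute nothing.

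By Lemma 3.4(b), the law of $\alpha$ given $\alpha\le\alpha_1$ is that of $\mathcal T(Z)$, where $\mathcal T$ is decreasing with Lipschitz constant $\sqrt{2/3}/\theta$. By Step 1, $\bar\Phi^{-1}\circ g\circ\mathcal T$ is nonincreasing and $\sqrt{2/3}$-Lipschitz. Since $Eg(\mathcal T(Z))\le4q=O(p^{-2})$, Lemma 3.5 gives the result. ∎

### 3.5 Proofs of the theorems and corollaries

Propositions 3.1 and 3.2 hold along every deterministic sequence of parameters satisfying their hypotheses. They may therefore be applied uniformly over $|\tau|\le1$ in (3.1), an event whose probability tends to one. Write $T(\tau)$ for the variable $T$ of the relevant proposition, with the parameter given by (3.1).

For $i=1,2$ we shall show that
$$T_{in}=(1+o_p(1))\,T(\tau)+(1+o_p(1))\,\sigma_{in}Z_n+o_p(1+\sigma_{in}). \tag{3.8}$$
We shall also show that every subsequence has a further subsequence along which one of the following holds.

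- (A) $\sigma_{in}$ has a finite limit, and the conditional law of $T(\tau)$ given $\tau$ tends to that of $G$, uniformly in $|\tau|\le1$.
- (B) $\sigma_{in}\to\infty$ and $T(\tau)=o_p(\sigma_{in})$.

In case (A), $(T(\tau),Z_n)\xrightarrow{d}(G,Z)$, since $Z_n$ is a function of $\tau$. In case (B), both $T_{in}/\sigma_{in}$ and $(G+\sigma_{in}Z)/\sigma_{in}$ tend to $Z$ in distribution. The limit laws are continuous, so Pólya's theorem gives the uniform convergence asserted in the theorems.

**Proof of Theorem 2.1.** Regard $s,\beta,t,v$ as functions of $\tau$ through $\theta^2=n\kappa e^\tau$. In the first equation of (3.3), $n\gamma-D$ increases with $\beta$. Implicit differentiation gives
$$-\frac12\le\frac{d\log\beta}{d\tau}\le0.$$
So $\beta$, $1-s$ and $v$ differ from their values at $\tau=0$ by factors $e^{O(\tau)}$. Since $d\log s=(1-s)\,d\log\beta$, we also have $s_n/s(\tau)=1+O((1-s_n)\tau)$ for $|\tau|\le1$.

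Differentiating $st-K(s)=2\ell$ and using $t=K'(s)$, we get $dt/d\tau=\theta^2/(1-s)$. Therefore
$$s_n\big(t(\tau)-nt_n\big)=\frac{n\kappa s_n}{1-s_n}\,\tau e^{O(\tau)}=\sigma_{1n}Z_ne^{O(\tau)}.$$
By Lemma 3.1, we may write
$$T_{1n}=\frac{s_n}{s(\tau)}\Big[T(\tau)-\log\frac{\sqrt{8\pi}\,v(\tau)}{w_n}\Big]+s_n\big(t(\tau)-nt_n\big)+\log\frac{\sqrt{8\pi}\,v_n}{w_n}.$$
This has the form (3.8), with remainder $O_p\big(n^{-1/2}[1+(1-s_n)\log\ell]\big)$.

Along a subsequence with $\sigma_{1n}\le\log^2\ell$, we have $\theta^2\beta=O(\sqrt n\log^2\ell)$ for $|\tau|\le1$. The remainder is then $o_p(1)$ by Lemma 3.9, and Proposition 3.1(b) gives (A) or (B) along a further subsequence. Along a subsequence with $\sigma_{1n}>\log^2\ell$, the remainder is $o_p(\sigma_{1n})$, and Proposition 3.1(a) gives (B). ∎

**Proof of Theorem 2.2.** Along indices with $\rho=0$, this is Proposition 3.2. Otherwise put $a=\kappa e^\tau$, and regard $H$ as a function of $(\zeta,\tau)$. By (3.2), $\partial_\tau H=a-y/2$. The relation $y(y+1)=a(1+r)(y+2)$ turns this into
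$$\partial_\tau H+\nu\,\partial_\zeta H=0,\qquad\nu=\frac a{1+y}. \tag{3.9}$$
So the level curve $\zeta_*(\tau)$ satisfies $\zeta_*'=\nu$, and $\nu\le1/2$ because $y\ge2a$.

Along this curve, $\log(a(1+r))$ has derivative $1+(1-r)\nu\in[1,3/2]$. By (3.2), $\log\nu$ then has a bounded derivative. Differentiating (3.9) in $\zeta$, we also get
$$\frac{d\log b}{d\tau}=-\partial_\zeta\nu=(1-r^2)\nu^2y'\in[0,1/2].$$
It follows that
$$b(\tau)=b_ne^{O(\tau)},\qquad\zeta_*(\tau)-\operatorname{artanh}r_n=\frac{\kappa\tau}{1+y_n}\,e^{O(\tau)}.$$
By Lemma 3.1, we may write
$$T_{2n}=\frac{b_n}{b(\tau)}\Big[T(\tau)-\log\big(\sqrt{8\pi n}\,b(\tau)\big)\Big]+n'b_n\big(\zeta_*(\tau)-\operatorname{artanh}r_n\big)+\log\big(\sqrt{8\pi n}\,b_n\big).$$
The logarithms are $O(\log n)$ by (3.7), and $\tau=O_p(n^{-1/2})$. This proves (3.8).

From (3.7) and $2\kappa\le y_n\le4\kappa$, we obtain
$$\sigma_{2n}=e^{O(\rho)}\sqrt{2n}\,r_{0n}\,\rho. \tag{3.10}$$
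If $\sigma_{2n}$ has a finite limit, then $\rho\to0$, and Proposition 3.2 gives (A). If $\sigma_{2n}\to\infty$, the tightness in Proposition 3.2 gives (B). ∎

**Proof of Corollary 2.1.** If $\rho=0$, then $\sigma_{1n}=\Theta_n=0$. Otherwise (3.4), taken at $\theta^2=n\kappa$, gives
$$\beta\asymp\min\big\{\sqrt{\ell/n}+\ell/n,\ \sqrt{\ell/(n\kappa)}\big\}.$$
With $\Theta_n'=\Theta_n/(1-\rho)$, this gives
$$\sigma_{1n}\asymp\min\big\{\Theta_n',\sqrt{\kappa\ell}\big\}\asymp\min\big\{\Theta_n',\ \sqrt{\Theta_n'}\,(n\wedge\ell)^{1/4}\big\}.$$
If $\Theta_n$ is bounded, then $\rho\to0$ and $\sigma_{1n}\asymp\Theta_n$. If $\Theta_n\to\infty$, then $\sigma_{1n}\to\infty$. This proves (i)–(iii). For fixed $\rho>0$, $\sigma_{1n}$ has order $\sqrt\ell$, which dominates the logarithmic term in $T_{1n}$. ∎

**Proof of Corollary 2.2.** Parts (i)–(iii) follow from (3.10). For fixed $\rho>0$, $\sigma_{2n}$ has order $\sqrt n\,b_n\to\infty$, which dominates the logarithmic term in $T_{2n}$. Thus $\operatorname{artanh}L_n-\operatorname{artanh}r_n=O_p(n^{-1/2})$. Since $\log\tanh'$ is Lipschitz,
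$$L_n-r_n=(1+o_p(1))(1-r_n^2)\big(\operatorname{artanh}L_n-\operatorname{artanh}r_n\big),$$
and the last assertion follows. ∎

**Proof of Corollary 2.3.** By (3.9), $d\zeta_*/da=1/(1+y)$, where $2a\le y\le4a$. Hence
$$\tfrac14\log(1+4\kappa)\le\operatorname{artanh}r_n-\operatorname{artanh}r_{0n}\le\kappa.$$
By (3.7),
$$T_n^0=e^{O(\rho)}T_{2n}+n'r_{0n}\big(\operatorname{artanh}r_n-\operatorname{artanh}r_{0n}\big)+O(\rho\log n).$$
For $\rho>0$, both $\rho\log n$ and $\sigma_{2n}$ are $o(nr_{0n}\rho)$. If $\eta<\infty$, which includes the null case, then $\rho\to0$ and $T_n^0\xrightarrow{d}G+\eta$. If $\eta=\infty$, then $T_n^0\to\infty$ in probability. The size and the power follow. ∎
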